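\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,xcolor}
\usepackage[round]{natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\F}{\mathrm{F}}
\newcommand{\polar}{\mathrm{polar}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\NS}{\mathrm{NS}}
\newcommand{\alg}[1]{\textsf{#1}}
\newcommand{\takeaway}[1]{\medskip\noindent\colorbox{gray!10}{\parbox{0.98\linewidth}{#1}}\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{\bf Softening Muon's Polar Update: Condition-Number-Free Rates, Four-Step Convergence, and the Limits of Exact Orthogonalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\alg{Muon} orthogonalizes its update only approximately, and the remaining error is usually regarded as a defect. We show that on matrix quadratics this error can invert the Hessian. Consider a square or wide matrix regression problem with any positive-definite Hessian and any starting point. A long polar step followed by one softened polar step halves the spectral norm of the gradient. A polar step followed by three softened steps reaches any prescribed accuracy. The first mechanism carries over to \alg{Muon} with any Nesterov momentum and a suitable fixed quintic Newton--Schulz polynomial. Scheduling only the learning rate and the number of Newton--Schulz steps reduces the gradient by a factor $\varepsilon$ in $O(\log(1/\varepsilon))$ iterations, with high probability, from every full-rank initial error. The constant is absolute: the condition number affects only the step lengths and, logarithmically, the Newton--Schulz depth. With the exact polar factor, in contrast, no schedule of learning rates and momentum halves the gradient, or the distance to the minimizer, in a number of steps independent of the condition number.
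\end{abstract}

\section{Introduction}

\alg{Muon} \citep{jordan2024muon} is now used to train large language models \citep{liu2025muon}. It applies a few Newton--Schulz iterations to a momentum matrix, which pushes the singular values toward one. Its idealization replaces the gradient $G=U\Sigma V^\top$ by $\polar(G)=UV^\top$, the direction of steepest descent in the spectral norm \citep{carlson2015,bernstein2024}. Following \citet{shulgin2026}, we call this idealization \alg{PolarGD}. A common explanation for the success of \alg{Muon} is that orthogonalization removes ill-conditioning.

The basic test of that explanation is matrix linear regression, and there it has remained unproved. \citet{ma2026} obtain condition-number-free rates for matrix factorization and for an in-context-learning quadratic, where the dynamics decouple into scalar recursions. They leave regression open. \citet{shulgin2026} bound the progress of \alg{PolarGD} on regression through the conditioning of the iterate. They also show that this conditioning can deteriorate, so that line search needs of order $d\kappa$ steps in dimension $d$ and condition number $\kappa$.

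A second question concerns the orthogonalization error. Both \citet{gonon2026} and \citet{shulgin2026} find instances on which Newton--Schulz outperforms the exact polar factor, and the latter propose choosing the damping deliberately. How much can be gained in this way?

We answer the two questions together. After a long polar step, the singular values of the gradient are nearly proportional to the eigenvalues of the Hessian $H$. A second exact polar step of equal length returns to the starting point. A \emph{softened} step falls short, by an amount that depends on these singular values. If the shortfall at singular value $\sigma$ is proportional to $1/\sigma$, the net displacement is preconditioned by $H^{-1}$.

\paragraph{Contributions.} The upper bounds below hold for every positive-definite Hessian and require no alignment between the Hessian and the starting point.
\begin{itemize}
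\item \textbf{Two-step geometry (Section~\ref{sec:two}).} An exact identity shows that a polar step followed by a softened step halves the gradient, whatever the condition number (Theorem~\ref{thm:two}).
\item \textbf{Four-step convergence (Section~\ref{sec:four}).} One polar step and three explicit softened steps reach any prescribed accuracy (Theorem~\ref{thm:four}). Each step uses only the current gradient. The parameters depend only on the accuracy, the dimension, and bounds on the extreme eigenvalues and the initial gradient.
\item \textbf{A condition-number-free rate for \alg{Muon} (Section~\ref{sec:muon}).} With Nesterov momentum, Frobenius normalization, and finitely many quintic Newton--Schulz steps, $O(\log(1/\varepsilon))$ iterations reduce the gradient by a factor $\varepsilon$ (Theorem~\ref{thm:muon}). The count is independent of the condition number, the dimension, and the momentum parameter.
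\item \textbf{Limits of exact orthogonalization (Section~\ref{sec:lower}).} None of these guarantees is attainable with exact polar steps, even if learning rates and momentum weights are chosen with full knowledge of the problem (Theorem~\ref{thm:lower}).
\end{itemize}

\paragraph{Related and concurrent work.} We build on two ideas of \citet{shulgin2026}: describing a polar step through the square root of the gradient covariance, and viewing finite Newton--Schulz as damping. The benefit they identify concerns singular values below the damping scale. Ours comes from singular values far above it. To our knowledge, the published worst-case linear rates for polar methods on general instances require a number of steps at least proportional to $\kappa$ \citep{lau2025,shulgin2026,jawanpuria2026}. General analyses of finite Newton--Schulz give sublinear stationarity bounds \citep{kim2026,peng2026}, and coefficient design has aimed at approximating the polar factor \citep{amsel2025}. \citet{jawanpuria2026} show that a fixed filter with finite slope at zero, used with a constant step in their stable range, does not improve on the asymptotic rate of gradient descent. Our filters vary with time. \citet{shumaylov2026} study inverted singular values, whereas all our filters are nondecreasing. Geometric decay as a bisection scheme, and random learning rates as a way to avoid degenerate gradients, both appear in \citet{ma2026}.

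\section{Notation and Setup}
\label{sec:setup}

We minimize
\begin{equation}
f(X)=\tfrac12\tr\bigl((X-X^\star)^\top H(X-X^\star)\bigr),\qquad X\in\R^{d\times m},\quad H\succ0,\quad d\le m.
\end{equation}
This is the excess loss of least-squares regression with $d$ features and $m$ outputs. The error and gradient at step $k$ are $E_k:=X_k-X^\star$ and $G_k:=HE_k$. We write $\kappa(A)$ for the ratio of the extreme singular values of $A$, and $\kappa$ for an upper bound on $\kappa(H)$. The norms $\norm{\cdot}_2$ and $\norm{\cdot}_\F$ are the spectral and Frobenius norms.

\paragraph{Polar steps.} Let $|A|:=(AA^\top)^{1/2}$, and call $Q\in\R^{d\times m}$ a \emph{frame} if $QQ^\top=I$. Every gradient factors as $G=|G|Q$ for some frame $Q$, and a \emph{polar step} is $X^+=X-\gamma Q$. If $G$ has full row rank, then $Q=\polar(G)$. Otherwise any such frame may be used in Theorems~\ref{thm:two} and~\ref{thm:four}.

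\paragraph{Softened polar steps.} A \emph{filter} is a scalar function $\phi$ with $\phi(0)=0$. It acts on a thin SVD $A=U\Sigma V^\top$ by $\phi[A]:=U\phi(\Sigma)V^\top$. Thus
\begin{equation}\label{eq:filter}
\phi[\pm SQ]=\pm\phi(S)Q\qquad\text{for every $S\succeq0$ and every frame $Q$.}
\end{equation}
A \emph{softened polar step} is $X^+=X-\phi[G]$, where $\phi$ is continuous, nondecreasing, concave, and bounded on $[0,\infty)$. The damped polar step of \citet{shulgin2026}, with $\phi(\sigma)=\gamma\sigma/\sqrt{\sigma^2+c^2}$, is an example.

\paragraph{Two matrix inequalities.} For matrices of equal shape, the inequality of \citet{araki1981} states that
\begin{equation}\label{eq:AY}
\norm{\,|A|-|B|\,}_\F\le\sqrt2\,\norm{A-B}_\F .
\end{equation}
The rectangular case follows by padding with zeros. If $S,S'$ are symmetric and $h$ is $L$-Lipschitz on an interval containing both spectra, then \citep[Section~VII.5]{bhatia1997}
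\begin{equation}\label{eq:lip}
\norm{h(S)-h(S')}_\F\le L\norm{S-S'}_\F .
\end{equation}

\section{Few-Step Geometry}
\label{sec:few}

\subsection{Two Steps Halve the Gradient}
\label{sec:two}

For $\gamma,c>0$, define
\begin{equation}\label{eq:phi1}
\phi_1(\sigma):=\frac{\gamma\sigma}{\sigma+c}.
\end{equation}

\begin{theorem}[Two-step identity]\label{thm:two}
Write $G_0=RQ$ with $R=|G_0|$ and $Q$ a frame, and suppose that $S:=\gamma H-R\succeq0$. Let $X_1=X_0-\gamma Q$ and $X_2=X_1-\phi_1[G_1]$. Then
\begin{equation}\label{eq:two}
G_2=(R-cI)\,S(S+cI)^{-1}Q .
\end{equation}
Consequently, let $r>0$ satisfy $\norm{G_0}_2\le r$, and fix any $\gamma\ge r/\lambda_{\min}(H)$. Repeating the two steps with $c=r/2,r/4,r/8,\dots$ gives
\[
\norm{G_{2j}}_2\le2^{-j}r\qquad\text{for all }j\ge0 .
\]
\end{theorem}

For given $R$ and $Q$, the Hessian enters \eqref{eq:two} only through the contraction $S(S+cI)^{-1}$. As $\gamma\to\infty$, this factor tends to $I$ and $X_2\to X_0-cH^{-1}Q$. The pair of steps then bisects the singular values of the gradient, as \alg{PolarGD} does when $H=I$. The learning rate stays constant, and only the damping is annealed.

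\subsection{Four Steps Reach Any Accuracy}
\label{sec:four}

In the full-rank case, \alg{PolarGD} can reach the minimizer in one step exactly when $E_0E_0^\top$ is a multiple of the identity \citep[Theorem~1]{shulgin2026}. Three further softened steps remove this restriction, up to an arbitrarily small error. In addition to \eqref{eq:phi1}, define
\begin{equation}\label{eq:phi23}
\phi_2(\sigma):=\frac\gamma2\Bigl(1-\bigl(1-\tfrac{\sigma}{c}\bigr)_+^2\Bigr),
\qquad
\phi_3(\sigma):=\frac{2\gamma\sigma}{\bigl(\sqrt\sigma+\sqrt{\sigma+2c}\bigr)^2},
\end{equation}
where $x_+:=\max\{x,0\}$.

\begin{theorem}[Four-step convergence]\label{thm:four}
Let $\mu,r>0$ and $t\ge81\kappa d$, and set $c=t^2r$ and $\gamma=t^3r/\mu$. Take a polar step of length $\gamma$, followed by
\[
X_{k+1}=X_k-\phi_k[G_k],\qquad k=1,2,3 .
\]
These three steps are softened polar steps. For every $H$ with $\mu I\preceq H\preceq\kappa\mu I$ and every $X_0$ with $\norm{G_0}_2\le r$,
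\[
\norm{X_4-X^\star}_\F\le\frac{81\kappa d}{t}\cdot\frac r\mu .
\]
In particular, for $\varepsilon\in(0,1]$, the choice $r=\norm{G_0}_2$ and $t=81\kappa^2d/\varepsilon$ gives $\norm{E_4}_\F\le\varepsilon\norm{E_0}_2$.
\end{theorem}

To see the mechanism, take $\mu=r=1$. The first two steps give $|G_2|=cI-tH^{-1}-Z$, where the symmetric matrix $Z$ depends on the start and stays bounded as $t$ grows. On this spectrum, the divided differences of $\phi_2$ are close to $\frac12(\lambda_i^{-1}+\lambda_j^{-1})$, where the $\lambda_i$ are the eigenvalues of $H$. These are exactly the values that turn $Z$ into a rotation of the frame, including the part of $Z$ that does not commute with $H$. Hence $|G_3|$ is nearly a function of $H$ alone, and $\phi_3$ is chosen to cancel that function.

\begin{remark}[Shape and oracle lower bounds]
There is no conflict with the $\sqrt\kappa$ lower bound for Krylov methods \citep{nemirovski1983}. For $d\le m$, the difference $G_0-G_1=\gamma HQ$ determines $H$, and block Krylov methods use such information explicitly \citep{oleary1980}. Theorem~\ref{thm:four} shows that a memoryless map of singular values can use it too. Some restriction on the shape is necessary. For $d>m$, take a block-diagonal problem in which one block is a single column in $\R^{d-m+1}$. Every filter acts on this block by a scalar, so the Krylov lower bound applies once $d-m$ is large.
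\end{remark}

\takeaway{A long polar step writes the spectrum of the Hessian into the singular values of the gradient. Softened steps respond to these values, and three of them solve the problem to any accuracy.}

\section{Beyond Explicit Filters: Momentum and Newton--Schulz}
\label{sec:beyond}

We now consider \alg{Muon} with Nesterov momentum $\beta\in[0,1)$ and buffer initialized at $M_{-1}=G_0$:
\begin{equation}\label{eq:muon}
M_k=\beta M_{k-1}+(1-\beta)G_k,\qquad
N_k=\beta M_k+(1-\beta)G_k,\qquad
X_{k+1}=X_k-\gamma_k\NS_{q_k}(N_k).
\end{equation}
Here $\NS_q(N):=g_q[N/(2\norm N_\F)]$ and $\NS_q(0):=0$, where $g_q$ is the $q$-fold composition of an odd quintic $g$. Each application of $g$ costs three matrix products. The factor $2$ keeps the normalized singular values in $[0,\frac12]$.

\subsection{A Newton--Schulz Polynomial with the Right Error}

We need the deficit $\theta_q(s):=1-g_q(s)$ to decay like $1/s$, as it does for \eqref{eq:phi1}. The usual linearization at the fixed points $0$ and $1$ suggests how to arrange this. If $g'(0)=2$, an input $s$ spends about $\log_2(1/s)$ iterations leaving the origin. If $g'(1)=\frac12$, each remaining iteration roughly halves its deficit. These two slopes and $g(1)=1$ determine the quintic
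\begin{equation}\label{eq:g}
g(x)=2x-\tfrac74x^3+\tfrac34x^5 .
\end{equation}
The classical Newton--Schulz polynomials instead have $g'(1)=0$.

\begin{lemma}[Reciprocal deficit]\label{lem:g}
For every $q\ge0$ and $s\in(0,1]$,
\[
0\le\theta_q(s)\le\frac{2^{-q}}s,\qquad|\theta_q'(s)|\le\frac{2^{-q}}{s^2}.
\]
If $2^{-q}\le s\le\frac12$, then also $\theta_q(s)\ge2^{-q}/(40s)$.
\end{lemma}

\subsection{A Condition-Number-Free Rate for Muon}
\label{sec:muon}

Fix $\varepsilon\in(0,1)$ and $\rho:=79/80$. Let $n$ be the least integer with $\rho^n\le\varepsilon/2$. The schedule has $2n$ \emph{rounds} of four iterations. Round $j\in\{0,\dots,2n-1\}$ uses
\begin{equation}\label{eq:schedule}
\text{learning rates }\ \frac{2^{q}c_j\norm{G_0}_2}{2(1-\beta)\norm H_\F}\cdot(1,\beta,1,\beta)
\qquad\text{and depths }\ (3q,3q,q,q).
\end{equation}
Here $c_j:=\frac12\rho^{\lfloor j/2\rfloor}+\zeta u_j$, with $\zeta:=\varepsilon/(48nd\kappa^2)$ and independent $u_j$ uniform on $[0,1]$. The small random term only serves to avoid nearly singular inputs to Newton--Schulz. The schedule uses no information about the eigenvectors of $H$.

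\begin{theorem}[\alg{Muon} is condition-number-free]\label{thm:muon}
For each $\beta\in[0,1)$ there is a constant $C_\beta$ such that the following holds. Let $E_0$ have full row rank, let $\delta\in(0,1)$, and let $q$ be an integer with
\[
q\ge C_\beta\log\frac{2d\,\kappa\,\kappa(E_0)}{\varepsilon\delta}.
\]
Run \eqref{eq:muon} with the polynomial \eqref{eq:g} and the schedule \eqref{eq:schedule}. After $T=8n\le8\lceil80\ln(2/\varepsilon)\rceil$ iterations, with probability at least $1-\delta$,
\[
\norm{G_T}_2\le\varepsilon\norm{G_0}_2,\qquad
\norm{E_T}_\F\le2\norm{E_0}_\F,\qquad
f(X_T)\le\varepsilon\sqrt d\,\lambda_{\max}(H)\norm{E_0}_\F^2 .
\]
\end{theorem}

The rank assumption holds almost surely for any initialization with a density. The constants have not been optimized. Rescaling $\varepsilon$ shows that $O(\log(d/\varepsilon))$ iterations give $f(X_T)\le\varepsilon\lambda_{\max}(H)\norm{E_0}_\F^2$. A relative distance $\norm{E_T}_2\le\varepsilon\norm{E_0}_2$ takes $O(\log\kappa+\log(1/\varepsilon))$ iterations, because converting from gradient to distance loses a factor $\kappa$.

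\paragraph{Muon simulates a well-conditioned problem.} Scale the problem so that $\norm H_\F=\frac12$ and $\norm{G_0}_2=1$. Each pair of learning rates in the ratio $1:\beta$ cancels the lag that it creates in the momentum buffer. The first pair of a round acts as a long polar step, and the second as a softened return. Up to a small error, the round maps
\begin{equation}\label{eq:W}
G\ \longmapsto\ G-c_jW\,\polar(G),\qquad W:=2^qH\theta_q(H).
\end{equation}
This is the gradient recursion of \alg{PolarGD} for the Hessian $W$. By Lemma~\ref{lem:g}, $\frac1{40}I\preceq W\preceq I$, however ill-conditioned $H$ is.

\subsection{Exact Orthogonalization Is Not Condition-Number-Free}
\label{sec:lower}

An \emph{exact polar method} is any iteration
\begin{equation}\label{eq:exact}
X_{k+1}=X_k-\gamma_k\,\polar\Bigl(\sum_{j\le k}a_{kj}G_j\Bigr),\qquad\sum_{j\le k}a_{kj}=1,
\end{equation}
with real coefficients, where $\polar$ maps nonzero singular values to one and keeps zero ones. Since $\polar$ ignores positive scaling, this covers heavy-ball and Nesterov momentum under any schedule. The coefficients may depend on the instance, so line search and adaptive rules are included.

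\begin{theorem}[Lower bounds for exact polar methods]\label{thm:lower}
For each $n\ge1$ and each statement below, there is a square instance with invertible $E_0$ on which the statement holds for every method \eqref{eq:exact}.
\begin{enumerate}
\item[\textup{(i)}] With $\kappa(H)=4^{n-1}$, reaching $\norm{G_T}_2\le\frac12\norm{G_0}_2$ requires $T\ge n/\log_2(2n+1)$.
\item[\textup{(ii)}] With $\kappa(H)=9n^2$, reaching $\norm{E_T}_2<\frac12\norm{E_0}_2$ requires $T>\log_2n$.
\item[\textup{(iii)}] With $H=I$, reaching $\norm{E_T}_2<\frac1{2n}\norm{E_0}_2$ requires $T\ge\log_3n$.
\end{enumerate}
\end{theorem}

Part (ii) shows why the aligned analysis does not extend to regression. When $E_0$ and $H$ are diagonal, \alg{PolarGD} halves the distance in one step. Without alignment, an oscillating high-curvature row can prevent a low-curvature row from moving in the direction of the oscillation.

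\takeaway{Halving the gradient takes $\Omega(\log\kappa/\log\log\kappa)$ exact polar steps in the worst case, but $O(1)$ steps of \alg{Muon} with the polynomial \eqref{eq:g}. Reducing the distance by a factor $\varepsilon$ takes $\Omega(\log(\kappa/\varepsilon))$ exact polar steps, but four steps when softening is allowed.}

\section{Conclusion}

On square and wide matrix regression, the question of condition-number-free convergence has a negative answer for exact orthogonalization and a positive one for softened orthogonalization. The gain from inexactness is therefore unbounded, and its source is the way the filter approaches one.

The results count gradient evaluations in exact arithmetic, and do not improve on the arithmetic cost of a direct solve. They use long steps, whose intermediate losses are large, and they rely on exact gradients and on curvature that acts from one side. Theorem~\ref{thm:muon} also needs logarithmic depth and coefficients different from the default ones, so it makes no claim about five-step \alg{Muon}. Whether some of the effect survives gradient noise or two-sided curvature is open.

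\appendix

\section*{Guide to the Proofs}
\begin{center}
\begin{tabular}{@{}ll@{}}
\toprule
Result & Appendix\\
\midrule
Theorem~\ref{thm:two} (two-step identity) & \ref{app:two}\\
Theorem~\ref{thm:four} (four-step convergence) & \ref{app:four}\\
Lemma~\ref{lem:g} (reciprocal deficit) & \ref{app:g}\\
Theorem~\ref{thm:muon} (rate for \alg{Muon}) & \ref{app:round}, \ref{app:muon}\\
Theorem~\ref{thm:lower} (lower bounds) & \ref{app:lower}\\
\bottomrule
\end{tabular}
\end{center}
We use repeatedly that multiplying a $d\times d$ matrix $B$ on the right by a frame changes neither $|B|$ nor the singular values of $B$.

\section{Proofs for Section~\ref{sec:few}}

\subsection{Proof of Theorem~\ref{thm:two}}\label{app:two}

The polar step gives $G_1=(R-\gamma H)Q=-SQ$. By \eqref{eq:filter},
\[
G_2=-SQ+\gamma HS(S+cI)^{-1}Q=\bigl(\gamma H-(S+cI)\bigr)S(S+cI)^{-1}Q ,
\]
which is \eqref{eq:two}. Now suppose that $\norm{G_{2j}}_2\le2^{-j}r$, and let $R=|G_{2j}|$. Then $R\preceq rI\preceq\gamma H$, so the identity applies. With $c=2^{-j-1}r$ we have $0\preceq R\preceq2cI$, and hence $\norm{G_{2j+2}}_2\le\norm{R-cI}_2\le c$. \qed

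\subsection{Proof of Theorem~\ref{thm:four}}\label{app:four}

Each filter has the form $\gamma h(\sigma/c)$. Replacing $H$ by $H/\mu$ and $E_k$ by $\mu E_k/r$, we may therefore assume that $\mu=r=1$, $c=t^2$, and $\gamma=t^3$.

\emph{Step 1: the filters.} The functions $\phi_1$ and $\phi_2$ are clearly continuous, nondecreasing, concave, and bounded. For $\phi_3$, parameterize $\sigma\ge0$ as $\sigma=c(1-v)^2/(2v)$ with $v\in(0,1]$. Then $\sigma+2c=c(1+v)^2/(2v)$, so
\begin{equation}\label{eq:param}
\phi_3\Bigl(\frac{c(1-v)^2}{2v}\Bigr)=\frac\gamma2(1-v)^2 .
\end{equation}
In terms of $y=2\phi_3/\gamma\in[0,1)$, the inverse function is $\sigma=\frac c2\,y/(1-\sqrt y)=\frac c2\sum_{i\ge0}y^{1+i/2}$. This is increasing and convex. Thus $\phi_3$ is increasing, concave, and bounded by $\gamma/2$. Concavity also gives
\begin{equation}\label{eq:phi3lip}
0\le\phi_3'(\sigma)\le\phi_3(\sigma)/\sigma\le2\qquad\text{for }\sigma\ge\gamma/4 .
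\end{equation}

\emph{Step 2: the first two updates.} Write $G_0=RQ$ with $0\preceq R\preceq I$, and let $F:=\gamma H+cI-R\succeq\gamma I$. By \eqref{eq:two},
\[
-G_2=(cI-R)(I-cF^{-1})Q=\bigl(cI-c^2F^{-1}-R+cRF^{-1}\bigr)Q .
\]
Since $(\gamma H)^{-1}-F^{-1}=F^{-1}(cI-R)(\gamma H)^{-1}$, we have $\norm{c^2F^{-1}-tH^{-1}}_2\le c^3/\gamma^2=1$. Also $\norm R_2\le1$ and $\norm{cRF^{-1}}_2\le1$. Thus $-G_2$ is within $3\sqrt d$ of $(cI-tH^{-1})Q$ in Frobenius norm. As $cI-tH^{-1}\succeq0$, inequality \eqref{eq:AY} yields
\[
|G_2|=cI-Y,\qquad Y=tH^{-1}+Z,\qquad Z=Z^\top,\qquad\norm Z_\F^2\le18d .
\]
Because $t/\kappa\ge\sqrt{18d}$, we have $Y\succeq0$. The spectrum of $|G_2|$ therefore lies in $[0,c]$.

\emph{Step 3: the third update.} Write $G_2=|G_2|Q_2$ with a frame $Q_2$. We have $\phi_2(|G_2|)=\frac\gamma2I-\frac1{2t}Y^2$ and
\[
HY^2=t^2H^{-1}+tZ+tHZH^{-1}+HZ^2 .
\]
Hence
\[
-G_3=\Bigl(\frac\gamma2H-cI+Y-\frac{HY^2}{2t}\Bigr)Q_2=\Bigl(P+H\Omega-\frac{HZ^2}{2t}\Bigr)Q_2,
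\]
where
\[
P:=\frac\gamma2H-cI+\frac t2H^{-1}=\frac\gamma2H\Bigl(I-\frac{H^{-1}}t\Bigr)^2,
\qquad
\Omega:=\frac12\bigl(H^{-1}Z-ZH^{-1}\bigr).
\]
The matrix $\Omega$ is skew-symmetric, and $\norm\Omega_\F\le\norm Z_\F$. We compare $P+H\Omega$ with a rotation of $P$:
\[
P+H\Omega-Pe^{2\Omega/\gamma}=\Bigl(H-\frac2\gamma P\Bigr)\Omega-P\Bigl(e^{2\Omega/\gamma}-I-\frac{2\Omega}\gamma\Bigr).
\]
Here $\norm{H-2P/\gamma}_2\le2/t$ and $\norm P_2\le\gamma\kappa/2$. For skew-symmetric $A$, we have $\norm{e^A-I-A}_\F\le\frac12\norm A_\F^2$. It follows that
\[
\norm{G_3+Pe^{2\Omega/\gamma}Q_2}_\F\le\frac{2\sqrt{18d}}t+\frac{18\kappa d}{t^3}+\frac{9\kappa d}t\le\frac{19\kappa d}t .
\]
Since $e^{2\Omega/\gamma}Q_2$ is a frame and $P\succ0$, inequality \eqref{eq:AY} gives
\begin{equation}\label{eq:R3}
\norm{\,|G_3|-P}_\F\le27\kappa d/t .
\end{equation}

\emph{Step 4: the last update.} For an eigenvalue $\lambda$ of $H$, put $v=1/(t\lambda)$. The corresponding eigenvalue of $P$ is $\frac12\gamma\lambda(1-v)^2=c(1-v)^2/(2v)$. So \eqref{eq:param} gives $\phi_3(P)=H^{-1}P$. By \eqref{eq:R3} and $t\ge81\kappa d$, both $P$ and $|G_3|$ are at least $\frac\gamma4I$. Using \eqref{eq:lip} and \eqref{eq:phi3lip},
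\begin{align*}
\norm{E_4}_\F=\norm{H^{-1}|G_3|-\phi_3(|G_3|)}_\F
&\le\norm{H^{-1}(|G_3|-P)}_\F+\norm{\phi_3(P)-\phi_3(|G_3|)}_\F\\
&\le3\,\norm{\,|G_3|-P}_\F\le81\kappa d/t .
\end{align*}
Undoing the scaling proves the bound. The last claim follows from $\norm{G_0}_2\le\kappa\mu\norm{E_0}_2$. \qed

\section{Proofs for Section~\ref{sec:beyond}}

\subsection{Proof of Lemma~\ref{lem:g}}\label{app:g}

\emph{Step 1: upper bounds.} With $y=x^2$, we have $g'(x)=2-\frac{21}4y+\frac{15}4y^2$, which is positive because its discriminant is negative. So $g$ is an increasing bijection of $[0,1]$, and $g(x)\le2x$ there. Expanding gives
\[
\bigl(g(x)/x\bigr)^2-2g'(x)=\tfrac1{16}\,y(1-y)(56+33y-9y^2)\ge0\qquad(0<x\le1).
\]
By the chain rule and telescoping, $0<g_q'(s)\le2^{-q}(g_q(s)/s)^2\le2^{-q}/s^2$. Integrating over $[s,1]$ gives the upper bound on $\theta_q$.

\emph{Step 2: the orbit of $\frac12$.} The numbers $z_i:=\theta_i(\frac12)$ satisfy
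\[
z_{i+1}=1-g(1-z_i)=\tfrac12z_i-\tfrac94z_i^2+\tfrac{23}4z_i^3-\tfrac{15}4z_i^4+\tfrac34z_i^5 .
\]
Thus $z_0=\frac12$, $z_1=\frac{25}{128}$, and $0.049\le z_2\le0.05$. For $z_i\le0.05$, the recursion gives $\frac12z_i(1-\frac92z_i)\le z_{i+1}\le\frac12z_i$. Hence $\sum_{i\ge2}z_i\le0.1$, and for $p\ge2$,
\[
z_p\ge2^{2-p}z_2\Bigl(1-\tfrac92\sum_{i\ge2}z_i\Bigr)\ge\frac{2^{-p}}{10}.
\]
The final bound also holds for $p=0,1$.

\emph{Step 3: the lower bound.} For $2^{-q}\le s\le\frac12$, choose $j\in\{0,\dots,q-1\}$ with $\frac14<2^js\le\frac12$. Then $g_j(s)\le\frac12$, so
\[
\theta_q(s)=\theta_{q-j}(g_j(s))\ge z_{q-j}\ge\frac{2^{j-q}}{10}\ge\frac{2^{-q}}{40s}.
\]
This proves the lemma. \qed

\subsection{One Round of Muon}\label{app:round}

Rescaling $H$ does not change the iterates of \eqref{eq:muon}. Rescaling $E_0$ and all learning rates by a common factor rescales every $E_k$. In this subsection and the next, we may thus assume
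\[
\norm H_\F=\tfrac12,\qquad\norm{G_0}_2=1 .
\]
Put $K:=2\sqrt d\,\kappa$. Then $\sqrt d\le K/2$, and the spectrum of $H$ lies in $[1/K,\frac12]$. We assume $2^q\ge K$. By Lemma~\ref{lem:g}, the matrix $W$ in \eqref{eq:W} satisfies $\frac1{40}I\preceq W\preceq I$, and it commutes with $H$.

The first lemma describes Newton--Schulz after a long step. The coefficient of its first error term does not depend on $\kappa$.

\begin{lemma}[Large inputs]\label{lem:large}
Let $N=(\tau H+Z)Q+\Delta$, where $\tau>0$, $Z$ is symmetric, and $Q$ is a frame. Suppose that $z:=\norm Z_\F+2\norm\Delta_\F\le\tau/(4K)$. Then for every depth $p$,
\[
\tau\,\bigl\lVert H\bigl(\NS_p(N)-g_p(H)Q\bigr)\bigr\rVert_\F\le4\norm\Delta_\F+4K^22^{-p}z .
\]
\end{lemma}

\begin{proof}
Let $S:=\tau H+Z\succ0$, and write $N=S'Q'$ with $S'=|N|$ and $Q'$ a frame. By \eqref{eq:AY}, $\norm{S'-S}_\F\le\sqrt2\norm\Delta_\F$. Moreover,
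\[
S(Q'-Q)=\Delta-(S'-S)Q',\qquad S=\bigl(I+Z(\tau H)^{-1}\bigr)\tau H,\qquad\norm{Z(\tau H)^{-1}}_2\le\tfrac14 .
\]
Therefore $\norm{\tau H(Q'-Q)}_\F\le\frac43(1+\sqrt2)\norm\Delta_\F\le4\norm\Delta_\F$.

Next let $\hat S:=S'/(2\norm{S'}_\F)$, so that $\NS_p(N)=g_p(\hat S)Q'$. In any normed space, $\bigl\lVert a/\norm a-b/\norm b\bigr\rVert\le2\norm{a-b}/\norm b$. Since $\norm{S'-\tau H}_\F\le z$, this gives $\norm{\hat S-H}_\F\le2z/\tau\le1/(2K)$. The spectra of $\hat S$ and $H$ thus lie in $[1/(2K),\frac12]$, where $g_p$ is $4K^22^{-p}$-Lipschitz by Lemma~\ref{lem:g}. By \eqref{eq:lip}, $\norm{g_p(\hat S)-g_p(H)}_\F\le8K^22^{-p}z/\tau$. The claim now follows from $\norm{g_p(H)}_2\le1$, $\norm H_2\le\frac12$, and
\[
\tau H\bigl(g_p(\hat S)Q'-g_p(H)Q\bigr)=g_p(H)\,\tau H(Q'-Q)+\tau H\bigl(g_p(\hat S)-g_p(H)\bigr)Q' .\qedhere
\]
\end{proof}

Define the momentum lag $D_k:=M_{k-1}-G_k$, which is initially zero, and let $V_k:=\gamma_kH\,\NS_{q_k}(N_k)$. Then \eqref{eq:muon} becomes
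\begin{equation}\label{eq:lag}
N_k=G_k+\beta^2D_k,\qquad G_{k+1}=G_k-V_k,\qquad D_{k+1}=\beta D_k+V_k .
\end{equation}

\begin{lemma}[One round]\label{lem:round}
There is a constant $C\ge1$, depending only on $\beta$, with the following property. Suppose that $N_k=RQ$, where $Q$ is a frame and $2^{-q}I\preceq R\preceq2I$. Let $e:=\norm{D_k}_\F+K^32^{-q}$, and suppose that $Ce\le c\le1$. Take four steps with learning rates $(\gamma,\beta\gamma,\gamma,\beta\gamma)$, where $\gamma=2^qc/(1-\beta)$, and depths $(3q,3q,q,q)$. Then
\[
\norm{N_{k+4}-(R-cW)Q}_\F+\norm{D_{k+4}}_\F\le Ce .
\]
\end{lemma}

\begin{proof}
Relabel the steps so that $k=0$. Write $A\approx B$ if $\norm{A-B}_\F=O(e)$. All implied constants depend only on $\beta$, and $C$ is chosen last. Put $\tau:=2^qc=(1-\beta)\gamma$, and note that $\tau\ge CK^3$ and $e\le1$. Initially $G_0\approx RQ$ and $D_0\approx0$.

In updates 1, 2, and 3 below, we apply Lemma~\ref{lem:large} to $\pm N_i$, with scales $(1+\beta)\tau$, $\tau$, and $\beta\tau$. Each time $\norm Z_\F=O(K)$ and $\norm\Delta_\F=O(e)$. So its hypothesis holds for large $C$, and its bound is $O(e+K^32^{-q})=O(e)$. Each time the learning rate is at most $1/(1-\beta)$ times the scale, so the error in $V_i$ is also $O(e)$. If $\beta=0$, then $V_1=V_3=0$, and the lemma is needed only in update 2.

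\emph{Update 0.} The singular values of $N_0/(2\norm{N_0}_\F)$ are at least $2^{-q}/(2K)$. By Lemma~\ref{lem:g}, $\norm{\NS_{3q}(N_0)-Q}_2\le2K2^{-2q}$. Hence $V_0\approx\gamma HQ$, and \eqref{eq:lag} gives
\[
G_1\approx(R-\gamma H)Q,\qquad D_1\approx\gamma HQ,\qquad N_1\approx-\bigl((1+\beta)\tau H-R\bigr)Q .
\]

\emph{Update 1.} Lemma~\ref{lem:large} gives $V_1\approx-\beta\gamma Hg_{3q}(H)Q$. Since $\norm{H\theta_{3q}(H)}_\F\le K2^{-3q}$, we have $V_1\approx-\beta\gamma HQ$. Thus
\[
D_2\approx0,\qquad N_2\approx G_2\approx-(\tau H-R)Q .
\]

\emph{Update 2.} Let $\tilde H:=Hg_q(H)=H-2^{-q}W$. Lemma~\ref{lem:large} gives $V_2\approx-\gamma\tilde HQ$. Using $(1-\beta^2)\gamma=(1+\beta)\tau$,
\[
G_3\approx(R-\tau H+\gamma\tilde H)Q,\qquad D_3\approx-\gamma\tilde HQ,\qquad N_3\approx\bigl(\beta\tau H+R-(1+\beta)cW\bigr)Q .
\]

\emph{Update 3.} Lemma~\ref{lem:large} gives $V_3\approx\beta\gamma\tilde HQ$. Therefore
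\[
D_4\approx0,\qquad N_4\approx G_4\approx(R-\tau H+\tau\tilde H)Q=(R-cW)Q .
\]
It remains to take $C$ large enough to exceed the final implied constants.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:muon}}\label{app:muon}

We keep the normalization of Appendix~\ref{app:round}, in which $\zeta=\varepsilon/(12nK^2)$. Write $\bar c_j:=\frac12\rho^{\lfloor j/2\rfloor}$. By the choice of $n$, we have $\varepsilon/4\le\bar c_j\le c_j\le1$ for $j<2n$.

\emph{Step 1: the ideal trajectory.} Define $\bar R_0:=|G_0|$ and $\bar R_{j+1}:=|\bar R_j-\bar c_jW|$. This is the root recursion of \citet{shulgin2026} for the Hessian $W$. We claim that
\begin{equation}\label{eq:ideal}
\norm{\bar R_j}_2\le\rho^{\lceil j/2\rceil},\qquad\norm{H^{-1}\bar R_{2n}}_\F\le\norm{E_0}_\F .
\end{equation}
Let $R,R',R''$ denote $\bar R_{2i},\bar R_{2i+1},\bar R_{2i+2}$, and let $c=\rho^i/2$. If $\norm R_2\le\rho^i$, then
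\[
-cI\preceq R-cW\preceq(\rho^i-c/40)I=\rho^{i+1}I .
\]
Since $c\le\rho^{i+1}$, this gives $\norm{R'}_2\le\rho^{i+1}$. Likewise $-cI\preceq R'-cW\preceq\rho^{i+1}I$, so $\norm{R''}_2\le\rho^{i+1}$. This proves the first claim.

For the second, expand $R'^2=(R-cW)^2$ and $R''^2=(R'-cW)^2$. Because $W$ commutes with $H$,
\[
\tr(H^{-2}R''^2)=\tr(H^{-2}R^2)-2c\,\tr\bigl(H^{-2}W\,(R'+R-cW)\bigr).
\]
Both $H^{-2}W$ and $R'+R-cW=|R-cW|+(R-cW)$ are positive semidefinite. Hence $\norm{H^{-1}R''}_\F\le\norm{H^{-1}R}_\F$. As $\norm{H^{-1}\bar R_0}_\F=\norm{E_0}_\F$, the second claim follows.

\emph{Step 2: the depth.} Let $\eta:=\zeta\delta/(320nd)$, and let $C$ be the constant of Lemma~\ref{lem:round}. We have $n=O(\log(2/\varepsilon))$ and $\sigma_{\min}(G_0)\ge1/(\kappa\,\kappa(E_0))$. So a sufficiently large $C_\beta$ ensures
\begin{equation}\label{eq:depth}
2^{-q}\le\sigma_{\min}(G_0),\qquad(C+1)^{2n}K^32^{-q}\le\eta .
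\end{equation}
In particular, $2^q\ge K$.

\emph{Step 3: tracking the ideal trajectory.} Let $R_j:=|N_{4j}|$ and $e_j:=\norm{D_{4j}}_\F+K^32^{-q}$. Consider the conditions
\begin{equation}\label{eq:induct}
R_j\succeq2^{-q}I,\qquad e_j\le(C+1)^jK^32^{-q},\qquad\norm{R_j-\bar R_j}_\F\le2jK\zeta .
\end{equation}
They hold for $j=0$, since $N_0=G_0$ and $D_0=0$. Suppose that they hold for some $j<2n$. Then $\norm{R_j}_2\le1+4nK\zeta\le2$ and $Ce_j\le\eta\le c_j$. Lemma~\ref{lem:round} gives $e_{j+1}\le(C+1)e_j$ and
\begin{equation}\label{eq:track}
\norm{N_{4j+4}-(R_j-c_jW)\,\polar(N_{4j})}_\F\le\eta .
\end{equation}
By \eqref{eq:AY}, and by \eqref{eq:lip} applied to the absolute value,
\[
\norm{R_{j+1}-\bar R_{j+1}}_\F\le\sqrt2\,\eta+\norm{R_j-\bar R_j}_\F+\zeta\norm W_\F\le2(j+1)K\zeta .
\]
Only the first condition in \eqref{eq:induct} remains. By \eqref{eq:track} and $\eta\ge2^{-q}$, it holds at $j+1$ whenever $\sigma_{\min}(R_j-c_jW)\ge2\eta$. Now
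\[
R_j-c_jW=W^{1/2}\bigl(W^{-1/2}R_jW^{-1/2}-c_jI\bigr)W^{1/2},\qquad W\succeq\tfrac1{40}I .
\]
So failure requires $c_j$ to lie within $80\eta$ of one of the $d$ eigenvalues of $W^{-1/2}R_jW^{-1/2}$. These eigenvalues depend only on $u_0,\dots,u_{j-1}$, while $c_j$ is uniform on an interval of length $\zeta$. The conditional probability of failure is at most $160d\eta/\zeta=\delta/(2n)$. A union bound shows that \eqref{eq:induct} holds for all $j\le2n$ with probability at least $1-\delta$.

\emph{Step 4: conclusion.} On this event, $\norm{G_T-N_T}_\F\le e_{2n}\le\eta$. By \eqref{eq:AY},
\[
\norm{\,|G_T|-\bar R_{2n}}_\F\le\sqrt2\,\eta+4nK\zeta\le6nK\zeta=\frac{\varepsilon}{2K}.
\]
With \eqref{eq:ideal}, this gives $\norm{G_T}_2\le\rho^n+\varepsilon/2\le\varepsilon$. It also gives
\[
\norm{E_T}_\F=\norm{H^{-1}|G_T|}_\F\le\norm{E_0}_\F+\varepsilon/2\le2\norm{E_0}_\F,
\]
because $\norm{E_0}_\F\ge\norm{G_0}_2/\norm H_2\ge2$. The loss bound follows from $f(X_T)\le\frac12\sqrt d\,\norm{E_T}_\F\norm{G_T}_2$ and $\norm{G_0}_2\le\lambda_{\max}(H)\norm{E_0}_\F$. \qed

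\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

The polar map acts blockwise on block-diagonal matrices, so \eqref{eq:exact} preserves any block structure shared by $H$ and $E_0$. In particular, if both are diagonal, the $i$th diagonal entry of $E_0-E_T$ has the form
\[
y_i=\sum_{k<T}\omega_{ik}\gamma_k,\qquad\omega_{ik}\in\{-1,0,1\}.
\]

\emph{(i) Gradient.} Take $H=\diag(4^i)_{i=0}^{n-1}$ and $E_0=H^{-1}$, so that $G_0=I$. If $\norm{G_T}_2\le\frac12$, then $\frac12\,4^{-i}\le y_i\le\frac32\,4^{-i}$ for every $i$. Hence $y_i>\sum_{j>i}y_j$, and the $2^n$ subset sums of the $y_i$ are distinct. We finish with the classical counting argument for distinct subset sums. Each such sum equals $\sum_{k<T}z_k\gamma_k$ for some $z\in\{-n,\dots,n\}^T$, so $2^n\le(2n+1)^T$.

\emph{(ii) Distance.} Let
\[
B=\begin{pmatrix}9n^2&0\\0&1\end{pmatrix},\qquad J=\begin{pmatrix}0&1\\1&0\end{pmatrix}.
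\]
Let $H$ consist of $n$ copies of $B$, and let the $i$th block of $E_0$ be $\frac inI+B^{-1}J$ for $i=1,\dots,n$. Then $\norm{E_0}_2\le2$. For $|x|>1/(3n)$, the symmetric matrix $xB+J$ has positive determinant, and so
\[
\polar(xB+J)=\sign(x)I .
\]
In particular, $E_0$ is invertible.

Suppose that a block of $E_j$ equals $s_jI+B^{-1}J$ for all $j\le k$. At step $k$, its input to the polar map is $x_kB+J$, where $x_k=\sum_{j\le k}a_{kj}s_j$. If $|x_k|>1/(3n)$, the form persists, with $s_{k+1}=s_k-\gamma_k\sign(x_k)$. Say that the block \emph{escapes} at the first step $k$ with $|x_k|\le1/(3n)$.

If block $i$ has not escaped before step $k$, then $x_k=i/n-b$. The number $b$ is determined by the signs of $x_0,\dots,x_{k-1}$, so it belongs to a set of at most $2^k$ numbers that does not depend on $i$. For each $b$, at most one $i$ satisfies $|i/n-b|\le1/(3n)$. Hence at most $2^T-1$ blocks escape during steps $0,\dots,T-1$. If $2^T\le n$, some block does not escape, and its lower-left entry still equals $1$. Then $\norm{E_T}_2\ge1\ge\frac12\norm{E_0}_2$.

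\emph{(iii) Accuracy.} Take $H=I$ and $E_0=\diag(i/n)_{i=1}^n$. If $\norm{E_T}_2<1/(2n)$, the $n$ numbers $y_i$ are distinct. There are only $3^T$ coefficient vectors $(\omega_{ik})_{k<T}$, so $3^T\ge n$. \qed

\end{document}
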